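# GRAMMAR ACQUISITION FROM FAULTY STRUCTURAL DESCRIPTIONS: A LOGARITHMIC THRESHOLD FOR ERROR BURSTS AT RATES BELOW ONE QUARTER

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A model which acquires a grammar from bracketed sentences usually makes three assumptions about its informant:

(i) every string presented is a sentence;
(ii) every sentence is eventually presented, in each of its structures;
(iii) the brackets are right.

Under these assumptions Crespi-Reghizzi (1) showed that the k-distinct, k-homogeneous (k-d.h.) grammars can be acquired without non-sentences. The third assumption is the hardest to defend. Brackets obtained from intonation or meaning will often be wrong, and a single wrong pair can make his algorithm overgeneralize permanently.

This paper weakens (iii). The primary data are:

a) the sentences of the source language;
b) for each of their structures, a bracketing chosen by an adversary. Along any chain of j successively nested constituents, true or presented, at most ρj + g(n) may be wrong in extent or in name, where n is the length of the sentence.

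We call ρ the *rate* and g the *burst allowance*. The function g is computable and nondecreasing, and may be unbounded. No sentence need ever be shown with its correct structure.

Our main result is the following. Let k ≥ 1, ρ and g be known, let ρ < 1/4, and let the vocabulary have at least three letters. Then the languages of the k-d.h. grammars are identifiable in the limit from such data **if and only if**

$$\liminf_{n\to\infty} g(n)/\log n = 0 .$$

The algorithm never generates a non-sentence, and it recovers the structures up to an error rate arbitrarily near 2ρ. For ρ = 0 and g = 0 it gives strong equivalence, which is the main theorem of (1). If the brackets carry nonterminal names, the result holds for all context-free grammars without empty or renaming productions. At ρ = 1/4 the criterion is false, over eight letters.

We first fix the terminology. A grammar has a finite vocabulary $V_T$, finitely many productions, and a set of initial nonterminals, which replaces the rules S → A of (1). No right part is empty or a single nonterminal. The source grammar $G_S$ generates a nonempty language. A structural description is a sentence with a pair of brackets around each constituent. Two grammars are strongly equivalent if they have the same structural descriptions.

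The *k-profile* of a constituent consists of the first k and the last k symbols, letters or brackets, between its own brackets, padded if there are fewer than k. A k-d.h. grammar is in *standard form* if the nonterminal of every constituent is its k-profile. The algorithm of (1) produces grammars of this form. By Theorem 2 below, every k-d.h. grammar is therefore strongly equivalent to one in standard form, and we assume this form throughout.

We start from two known results, due respectively to Gold (2) and Crespi-Reghizzi (1).

**Theorem 1** - A class of grammars which generates all finite languages and some infinite language is not identifiable in the limit from sentences alone.

**Theorem 2** - For known k, the k-d.h. grammars are identifiable in the limit, up to strong equivalence, from any enumeration of their structural descriptions.

The length of productions is not bounded in advance. Hence every finite set of nonempty strings has a k-d.h. grammar, in which each sentence is a single constituent. By Theorem 1, a learner who distrusts the brackets cannot simply ignore them.

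Later work has enlarged the class in Theorem 2 while keeping assumption (iii). Knuutila (3) and García (4) treated k-testable tree sets, Sakakibara (5) the reversible grammars, and Fernau (6) the function distinguishable tree languages. We shall see that no class containing the reversible grammars survives the loss of one pair of brackets per sentence. Distributional learners (7)(8) need no brackets, but by Theorem 1 they cannot cover the k-d.h. class.

Imperfect data have also been studied. Pereira and Schabes (9) use partial bracketings for statistical estimation, without an identification theorem. In (10)(11)(12) the errors affect the strings themselves. The closest work concerns corrupted annotations:

- Peng, Saberi and Velegkas (13) obtain identification from adversarially corrupted traces of deterministic finite automata, deterministic pushdown automata and Turing machines. These traces display the states of the machine.
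- Charikar, Kleinberg and Pabbaraju (14) design annotations for any countable class, and allow a bounded number of corrupted symbols.

In our problem the annotation is a tree which we do not choose, and the errors change its shape. The source may be ambiguous, and for k-d.h. grammars no states are displayed. We know of no earlier identification theorem for this situation.

## 2. A CHARACTERIZATION OF POSSIBLE ERRORS

A *constituent* is an interval of a sentence together with a name. A *tree* x is a set of constituents in which any two intervals are disjoint or strictly nested, and one interval, the root, is the whole sentence. We write |x| for the length of the sentence.

The *parts* of a constituent are the constituents and letters immediately below it. A *chain* is a sequence of constituents, each a part of the preceding one. The trees of a grammar are its derivation trees, with nonterminals as names.

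We treat two settings together.

- *Plain brackets.* The source is k-d.h. and k is known. The learner names each constituent by the k-profile it has in the bracketing received.
- *Labelled brackets.* The source is arbitrary. The brackets carry names, possibly wrong, from a fixed countable list.

**Definition** - Two trees over the same sentence are *(ρ,β)-close* if, in every chain of j constituents of either tree, at most ρj + β are absent from the other tree.

A constituent with the right interval and the wrong name counts as absent. With plain brackets, inserting or deleting one pair can alter only the profiles of the k nearest enclosing constituents. Thus two bracketings which differ in e pairs, located anywhere, are (0,(k+1)e)-close.

**Example**

The grammar A → aAb | ab is 1-d.h. Omitting every fifth pair of brackets from one of its trees gives a (1/5,1)-close tree.

The grammar A → aAAb | ab is also 1-d.h. Omitting the lowest β levels of brackets from a tall complete tree gives a (0,β)-close tree, although less than a fraction $2^{-\beta}$ of the brackets remain.

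**Lemma 1** - Let ρ ≤ 1/2. If x and y are both (ρ,β)-close to s, then they are (2ρ,2β)-close to each other.

*Proof* - Take a chain of j constituents of x, and let C be the set of its members which belong to s. Then |C| ≥ (1−ρ)j − β. We show that at least (1−2ρ)j − 2β members of C belong to y. This is immediate if C is empty.

Otherwise consider the chain of s from the highest to the lowest member of C, and let j′ be its length. Its members which belong to x are exactly those of C. If j′ ≤ j, at most ρj + β members of C are absent from y, and the bound follows. If j′ > j, at least (1−2ρ)j′ − 2β members of this chain belong to both x and y, and the bound follows again. Chains of y are treated symmetrically. ∎

From now on ρ ≥ 0 is rational, and g is a computable nondecreasing function with nonnegative integer values. Two trees over a sentence of length n *match* if they are (ρ,g(n))-close.

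A set I of trees is an *image* of G if every member of I matches a tree of G, and every tree of G matches a member of I. A *(ρ,g)-sequence* for G is an enumeration of an image, with repetitions allowed. At time t the learner has seen the set $S_t$ of its first t terms, and outputs a grammar $G_t$.

An algorithm *identifies* a class if, on every such sequence for every $G_S$ in the class, $G_t$ is eventually a fixed grammar for $L(G_S)$. It is *safe* if on these sequences $L(G_t)\subseteq L(G_S)$ at all times.

Strong equivalence cannot be demanded in general. For g = 1, the same sequence serves both for the grammar whose only tree is $[a^k[b]c^k]$ and for the grammar whose only tree is $[a^kbc^k]$. We shall instead prove that the acquired trees are close to the true ones.

Our negative results use Gold's diagonal argument (2) in the following form.

**Lemma 2** - Let $G, G_1, G_2,\dots$ belong to a class, with $L(G_M)\ne L(G)$ for all M. Let $I_1\subseteq I_2\subseteq\cdots$, where $I_M$ is an image of $G_M$ and the union I is an image of G. Then no algorithm identifies the class.

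*Proof* - Given such an algorithm, build a sequence in stages. At stage i, append the i-th member of I, and choose M so that $I_M$ contains all the terms so far. Then enumerate $I_M$ until the algorithm outputs a grammar for $L(G_M)$, as it must. The resulting sequence enumerates I, and the algorithm is wrong on it infinitely often. ∎

This proof does not depend on how images are defined. We use it first to explain why we keep to the k-d.h. class when the brackets are plain. A grammar is *reversible* (5) if no two productions have the same right part, and no two productions with the same left part differ only by the replacement of one nonterminal by another.

**Theorem 3** - If one pair of unlabelled brackets may be omitted from each structural description, no algorithm identifies the reversible grammars over three letters.

*Proof* - Let G be S → ABS | cA, A → a, B → b, with S initial. It generates the sentences $(ab)^jca$ for j ≥ 0. Let $G_M$ have initial nonterminal $U_0$, the productions A → a and B → b, and

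$$U_0\to ca,\qquad V_0\to cA,\qquad U_i\to ABU_{i+1}\quad(0\le i<M),$$
$$U_i\to aBV_i\mid AbV_{i+1},\qquad V_{i+1}\to ABV_i\quad(0\le i\le M).$$

All these grammars are reversible. The structural descriptions of $G_M$ are those of G for j ≤ 2M+2, each with one pair omitted, and they form an increasing family of sets. Take these sets as the $I_M$ of Lemma 2. ∎

## 3. AN ERROR-TOLERANT ACQUISITION ALGORITHM

The algorithm makes no attempt to decide which brackets are right. It joins fragments of trees only when they overlap so deeply that some constituent of the overlap is right in both.

Define the *windows* of a constituent v as follows. $W_0(v)$ is the name of v. $W_{D+1}(v)$ is the name of v followed by the list of its parts, in which each constituent w is written as $W_D(w)$. Thus $W_D(v)$ shows the tree down to D levels below v.

For a finite set X of trees, the grammar $H_D(X)$ has, for each constituent v of each member of X, the production

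$$W_D(v)\to \text{the parts of } v, \text{ each constituent } w \text{ written as } W_D(w).$$

Its initial nonterminals are the windows $W_D$ of the roots. For D = 0 this is the construction of (1). For larger D it is essentially that of Knuutila (3) and García (4). In the trees of $H_D(X)$ we replace each nonterminal by the name at its top. Then:

(\*) u is a tree of $H_D(X)$ if and only if every window $W_{D+1}$ of u occurs in X, and the window $W_D$ of its root occurs at a root in X.

Indeed, the production made from v carries the same information as $W_{D+1}(v)$. If the condition holds, labelling each constituent of u by its window $W_D$ gives a derivation. Conversely, induction from the leaves shows that in any derivation the nonterminal at v is $W_D(v)$.

**Example**

Let k = 1, let the source be A → aAb | ab, and let

X = { [ab], [a[a[ab]b]b], [a[abb]] }.

The last tree has a misplaced bracket. Write A and B for the profiles ⟨a ; b⟩ and ⟨a ; ]⟩. The grammar $H_0(X)$ contains A → abb with A initial, so it generates a non-sentence. The grammar $H_1(X)$ is:

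| Window | Productions | Initial |
|---|---|---|
| P = A(aAb) | P → aPb, P → aQb | yes |
| Q = A(ab) | Q → ab | yes |
| R = B(aA) | R → aT | yes |
| T = A(abb) | T → abb | no |

The wrong constituent is now confined to the place where it was seen, and the language is exactly $\{a^nb^n \mid n\ge1\}$.

To treat the general case we cut trees into pieces. Take a constituent v and some pairwise disjoint constituents strictly below it, possibly none. The *piece* with *top* v and these *ends* is the subtree at v with everything below the ends removed. Its *border* is the string of letters and end names along its lower edge.

**Lemma 3** - Let some constituents of the members of X be marked, so that more than half of every chain of length m is marked. Then every tree u of $H_{3m}(X)$ can be cut into pieces, each a copy of a piece of a member of X in which:

a) the ends are marked and lie at least m levels below the top;
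b) the top is marked, except that for the topmost piece of u it is a root, marked or not.

*Proof* - Call a piece of u *sound* if it is a copy of a piece of a member of X which satisfies a) and has a marked top. Call a constituent of u *good* if its subtree can be cut into sound pieces. We claim that more than half of every chain of length m in u is good.

Let v be the first member of the chain, and use induction on the size of the subtree at v. By (\*), $W_{3m}(v)$ occurs in some member of X. Fix one occurrence and transfer its marks to u. Count levels from v, which has level 0.

Consider any constituent at level 3m, and the chain leading to it through levels 2m+1, …, 3m. More than half of this chain is good, by induction, and more than half is marked. So some member is both good and marked.

Among the constituents at levels 2m+1, …, 3m which are both good and marked, let Z be the set of those maximal under inclusion. Every constituent at level 3m is in Z or below a member of Z.

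Now let w have level less than m. The piece with top w, whose ends are the members of Z below w, lies within the window. It therefore satisfies a), and its ends are good. If w is marked, the piece is sound and w is good. The chain from v occupies levels 0, …, m−1, and more than half of it is marked. This proves the claim.

Finally, repeat the construction with v = w the root of u, using an occurrence of its window at a root in X. This gives the topmost piece, and its ends are good. ∎

The fact used here, that two majorities must meet, is the principle of quorum voting (15).

**Lemma 4** - Let σ ≥ 0, ε > 0, σ + ε ≤ 1/2, and let m > 2β/ε be an integer. If every member of X is (σ,β)-close to a tree of G, then every tree of $H_{3m}(X)$ is (σ+ε, 2β)-close to a tree of G. In particular $L(H_{3m}(X))\subseteq L(G)$.

*Proof* - For each x in X choose a close tree x′ of G, and mark the constituents of x which belong to x′. A chain of length m has at most σm + β < m/2 unmarked members. So a tree u of $H_{3m}(X)$ can be cut as in Lemma 3.

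Consider a piece of u, copied from x. Its top and ends delimit a piece of x′ with the same top name and the same border. For the topmost piece, use the root of x′ as top. Replace every piece of u by the corresponding piece of x′. The names agree at all joints, so the result is a tree y of G, over the same sentence as u. A constituent common to a piece and its replacement is common to u and y.

Take a chain of j constituents in u or in y. Split it into segments lying in single pieces, assigning each joint to the piece below it. Each segment is a copy of a chain of some x or x′. Hence a segment of length i has at most σi + β members absent from the other tree.

A segment other than the first and the last runs from the top of a piece to just above one of its ends. In u this path has at least m members, so more than m/2 members are marked. These marked members also lie on the corresponding path in y. In either tree, therefore, such a segment is longer than m/2, and there are at most 2 + 2j/m segments.

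The number of absent members is thus at most

$$\sigma j+\beta(2+2j/m)\le(\sigma+\varepsilon)j+2\beta. \qquad ∎$$

When g is unbounded, Lemma 4 gives no single window depth which is safe for all the data. The learner must generalize from short sentences. But the faulty windows of short sentences need not fit together so as to produce the long ones.

The algorithm therefore uses all the trees which match a short datum. Among them are the true trees, whose windows do fit together. This doubles the rate, and is the origin of the constant 1/4.

```
comment acquisition of a grammar from the sample St;
comment ρ, g and a rational ε with 0 < ε ≤ 1/2 − 2ρ are given;
    n := 0;
L:  n := n + 1;
    X := the set of all trees x with |x| ≤ n, with names among
         the first n of the list, which match a member of St;
    m := floor(4 g(n)/ε) + 1;
    Gt := H_3m(X);
    if some member of St matches no tree of Gt then go to L;
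    output Gt;
```

With plain brackets, the list of names is the finite list of k-profiles. The set X is finite and computable. The test is decidable, because a grammar has finitely many trees over a given sentence. The loop ends, because for large n we have $S_t\subseteq X$, and every member of X is a tree of $H_{3m}(X)$.

We come to the main theorem.

**Theorem 4** - Let ρ < 1/4. Let $G_S$ be either a k-d.h. grammar presented with plain brackets, k being known, or any grammar presented with labelled brackets. On every (ρ,g)-sequence for $G_S$:

a) every $G_t$ generates all the sentences seen so far, and no non-sentence.

If moreover $\liminf g(n)/\log n=0$, then $G_t$ is eventually a fixed grammar H, and:

b) $L(H)=L(G_S)$;
c) every tree y of $G_S$ is (2ρ, 2g(|y|))-close to a tree of H;
d) for some constant β, every tree of H is (2ρ+ε, β)-close to a tree of $G_S$;
e) if ρ = 0 and g = 0, then H is strongly equivalent to $G_S$.

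*Proof* - By Lemma 1, every member of the set X formed in round n is (2ρ, 2g(n))-close to a tree of $G_S$. By Lemma 4, every tree of the grammar formed in that round is (2ρ+ε, 4g(n))-close to a tree of $G_S$. With the final test, this proves a).

Fix n. As t increases, the set X of round n grows within a finite set, so it is eventually constant. After that, the test of round n either succeeds at all times or fails from some time on. To prove convergence it suffices to find one n for which the test eventually always succeeds. The algorithm then settles on the least such n.

Let r ≥ 2 bound the lengths of the right parts of $G_S$. A window $W_{3m+1}$ of a tree of $G_S$ has at most $r^{3m+1}$ symbols on its border. Complete each name on the border by a shortest derivation. Unless the window was at the root, also embed the result in a shortest context for its top name. This shows that the window occurs in a tree of $G_S$ of length at most $c\,r^{3m+1}$, where c depends only on $G_S$. A root window occurs at the root of that tree.

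In round n we have m ≤ 4g(n)/ε + 1. By the hypothesis on g, $c\,r^{3m+1}\le n$ for infinitely many n. Choose such an n so large that the first n names include those of $G_S$.

Each tree of $G_S$ matches some datum. Hence X eventually contains all the trees of $G_S$ of length at most n. By (\*), every tree of $G_S$ is then a tree of $H_{3m}(X)$, and the test succeeds for ever. This proves convergence.

Statement d) follows from the first paragraph, with β = 4g(n) for the final n. Every tree of $G_S$ matches a datum, which in turn matches a tree of H. This gives c) by Lemma 1, and b) follows from a) and c).

If ρ = 0 and g = 0, then X consists of trees of $G_S$. By (\*), every tree of H uses only productions of $G_S$ and has an initial root, so it is a tree of $G_S$. The converse is c). This proves e). ∎

In particular, any known nondecreasing number e(n) = o(log n) of pairs of brackets may be inserted or deleted anywhere in every sentence.

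We next show that the condition on g is necessary, for safe and unsafe algorithms alike. The negative results are stated for plain brackets. They hold for labelled brackets too, by writing the profiles as labels.

**Theorem 5** - Let k ≥ 1, $|V_T|\ge3$ and $\liminf g(n)/\log n>0$. Then for no ρ does an algorithm identify the k-d.h. grammars from (ρ,g)-sequences. This holds even if omissions are the only errors.

*Proof* - It suffices to take ρ = 0. Choose δ > 0 and $n_0$ such that $g(n)\ge\delta\log_2 n$ for $n\ge n_0$. Choose integers $p\ge\max(k,n_0,2^{1/\delta})$ and $q\ge 2^{2/\delta}$. Let G have initial nonterminal R and productions

$$R\to c^pAc^p,\qquad A\to a^kA^qb^k\mid a^kb^k .$$

This grammar is unambiguous, since $a^k$ and $b^k$ act as parentheses.

Put $z_0=A$ and $z_{j+1}=a^kz_j^{\,q}b^k$. The grammar $G_M$ has the same productions for A. Its productions for R are all the $R\to c^pzc^p$ in which z comes from some $z_j$, j ≤ M, by replacing one occurrence of A with $a^kb^k$. All these grammars are k-d.h., with $R=\langle c^k;c^k\rangle$ and $A=\langle a^k;b^k\rangle$.

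A tree of $G_M$ built on $z_j$ is a tree of G with some brackets omitted, at most j+1 on any chain, and with no profile changed. Its length n is at least max(p, $q^j$). Hence g(n) ≥ max(1, 2j) ≥ j+1, and the two trees match.

Every tree of G arises in this way for large M. Take j to be the least level, counted from the highest A, at which $A\to a^kb^k$ is used. On the other hand, a sentence for which this level is M+1 is not in $L(G_M)$. Apply Lemma 2, with $I_M$ the set of trees of $G_M$. ∎

Theorems 4 and 5 give the criterion stated in the introduction. The bound on the rate in Theorem 4 is also exact.

**Theorem 6** - Let k ≥ 1, $|V_T|\ge8$ and ρ = 1/4.

a) For some g with $\liminf g(n)/\log n=0$, no algorithm identifies the k-d.h. grammars.
b) For some $g=O(\sqrt{\log n})$, no safe algorithm identifies them.

*Proof* - A *pattern* is a finite ordered tree in which each node has no children or two, and carries a letter a or c. The root has level 0. A node with letter λ, whose level has parity π, is spelled

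$$p_\pi^k\; q_\pi^k\;\lambda\; w\; e^k\; e^k ,$$

where w is the concatenation of the spellings of its children. The root uses a further letter $p_2$ in place of $p_0$. The spelling of the root is a sentence which determines the pattern, and it has 4k+1 letters per node.

A node may receive an *outer* pair of brackets, around its whole spelling, or an *inner* pair, around $q_\pi^k\lambda we^k$. The profile of either pair is unaffected by other brackets. Let G be the k-d.h. grammar which generates all patterns with all pairs outer.

*Flaws.* Let $\xi=c\,a\,c\,a^2c\,a^3\cdots$. A downward path in a pattern is a *flaw* if one of the following holds:

- its letters do not form a factor of ξ;
- it starts at the root, and its letters do not form a prefix of ξ;
- it ends at a leaf and contains c.

Every branch of h nodes contains a flaw of at most $2\sqrt{2h}+4$ nodes. To see this, note that the i-th c of ξ is at position i(i+1)/2. If the branch spells a prefix of ξ, take its portion from the last c. If it departs from ξ within three nodes, take the path from the root to the departure.

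In the remaining case, let the last two c's before the first departure be the i-th and the (i+1)-th, so that $i\le\sqrt{2h}$. The path from the i-th c to the departure has at most 2i+4 nodes. It begins with $ca^ic$, which occurs only once in ξ, so it is not a factor.

A pattern whose sentence has length n has a branch of at most $\log_2 n$ nodes. It therefore has a flaw of at most $f(n)=2\sqrt{2\log_2n}+4$ nodes. However, the complete pattern whose branches all spell $c\,a\,c\,a^2\cdots c\,a^M$ has no flaw of M nodes or fewer.

*The competing grammars.* A *patch* is a connected set of nodes which contains a flaw. Given a pattern and a patch, call *active* the nodes on the path from the root to the top of the patch, inclusive. Call *idle* the nodes which are neither active nor in the patch. Form a tree u as follows:

- an active node has an outer pair at even levels and an inner pair at odd levels;
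- an idle node has an inner pair at even levels and an outer pair at odd levels;
- the nodes of the patch below its top have no brackets.

A profile in u tells the parity of the level, whether the node is active, and whether it is the root. Hence, for any finite set of permitted patch sizes, the trees u are exactly the trees of a k-d.h. grammar. Its productions say that an idle node has only idle children. They say that an active node either has one active and one idle child, or is the top of a patch, written as one right part, with idle nodes below it. By the complete patterns above, this grammar generates a proper subset of L(G).

*The data.* Form a tree s with one pair for each node. If the node has a pair in u and its level is 2 or 3 modulo 4, use that pair. Otherwise use the outer pair. With levels taken modulo 4:

- s differs from the tree of G only at active nodes of level 3 and idle nodes of level 2;
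- s differs from u only at active nodes of level 1, idle nodes of level 0, and nodes of the patch.

A chain in any of the three trees contains at most one run of active nodes and one run of idle nodes, each at consecutive levels. If the patch has ν nodes, s is therefore (1/4, ν+2)-close both to u and to the tree of G.

*Proof of a).* Put $n_0=1$ and $n_{i+1}=2^{n_i^2}$, and let $g(n)=9n_i$ for $n_i\le n<n_{i+1}$. Along $n=n_{i+1}-1$, the ratio g(n)/log n tends to 0.

Permit the size ν if ν + 2 ≤ g((4k+1)ν). For a patch of permitted size, s matches both u and the tree of G, since the sentence has at least (4k+1)ν letters.

Every pattern has such a patch. Indeed, if $n_i\le n<n_{i+1}$, it has a flaw of at most $f(n)\le7n_i$ nodes. Add adjacent nodes, if necessary, until $(4k+1)\nu\ge n_i$. Then still $\nu\le7n_i$, and so $\nu+2\le9n_i\le g((4k+1)\nu)$.

Let $G_M$ be the grammar for the permitted sizes up to M, and let $I_M$ be the set of the corresponding trees s. Lemma 2 applies.

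*Proof of b).* Put g(n) = ⌈f(n)⌉ + 2, and let $G_M$ permit all sizes up to M. For each pattern take one tree s whose patch is a shortest flaw. These trees form an image of G.

Any finite initial part of an enumeration of this image can be continued into a sequence for some $G_M$, by listing the trees of $G_M$. On that initial part, a safe algorithm must output a grammar for a subset of $L(G_M)$. So it never outputs a grammar for L(G). ∎

Two cases remain in which higher rates can be tolerated. The first is that of a constant allowance. Here the matching trees need not be formed, and the method becomes efficient.

**Theorem 7** - Let ρ < 1/2 and let g be a constant β. Suppose that finitely many names occur in the sequence, as is automatic with plain brackets. Fix an integer m > 2β/(1/2 − ρ). Then $G_t=H_{3m}(S_t)$ safely identifies the sources of Theorem 4, with polynomial time per datum. For fixed m and a fixed bound r on the right parts, the number of changes of $G_t$ is polynomial in the number of letters and names.

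*Proof* - Safety follows from Lemma 4 with σ = ρ and ε = 1/2 − ρ. Each datum is a tree of $G_t$, and its windows can be read in polynomial time. It remains to count the windows.

Let v be a constituent of a datum which matches the true tree y. Let w be the lowest constituent common to both trees and containing v, possibly v itself, or the root if there is none. Cut both trees at the highest common constituents strictly below w.

Every chain of length m in y has a common member, so the border of these two pieces has at most $r^m$ symbols. Each part of v covers at least one of them. Thus v has at most $r^m$ parts.

The windows $W_{3m+1}$ are consequently strings whose length is bounded in terms of r and m, and there are polynomially many. Each change of $G_t$ adds a new window or a new root window. So $G_t$ converges, and its limit generates every sentence. ∎

In the last case we give up safety and the recovery of structure, and allow an enumeration of grammars.

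**Theorem 8** - For known k, every ρ < 1 and every g = o(log n), the k-d.h. grammars are identifiable from (ρ,g)-sequences.

*Proof* - Let N be the number of k-profiles, and let the height of a tree be the length of its longest chain. If two trees of length n match and one has height h, the other has height at most (h + g(n))/(1−ρ). Call a datum of length n *low* if its height is at most (2N + g(n))/(1−ρ).

Every useful production of $G_S$ occurs in a tree of height at most 2N. That tree matches a low datum, which is at least as long as the right part of the production.

Conversely, a true tree matching a low datum of length n has height o(log n). Also $n\le r^{\text{height}}$, where r bounds the right parts of $G_S$. So the lengths of low data are bounded. The greatest length $R_t$ of a low datum in $S_t$ therefore converges to a bound on the useful right parts.

It remains to identify a member of a finite class, which is standard (16). List the grammars on the N profiles whose right parts have length at most $R_t$, and keep those which generate all the sentences seen. Output the first whose set of sentences of length at most t is minimal under inclusion among those kept. If none is kept, output any grammar.

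For large t, the grammars kept are exactly those whose languages contain $L(G_S)$, and inclusions between the truncated languages are the true inclusions. The output is then a fixed grammar for $L(G_S)$. ∎

## 4. CONCLUSION

The solution has several limits. The learner must know bounds on the errors and, with plain brackets, the order k. The words themselves must be correct. The acquired grammar need not be k-d.h. The general algorithm may form exponentially many trees, and we have proved polynomial bounds only for a constant allowance. For rates from 1/4 up to 1, Theorems 5, 6 and 8 do not classify all the functions g for which g(n)/log n has lower limit zero without tending to zero.

Within these limits, correct structural descriptions are not needed for the acquisition of k-d.h. languages. At any rate below one quarter, a safe algorithm which enumerates no grammars succeeds for every burst allowance for which any algorithm succeeds. The reversible grammars, by contrast, do not tolerate even one omitted pair of brackets per sentence.
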